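\documentclass{amsart}
\usepackage{amsmath, amsfonts, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BQP}{\textup{BQP}}
\newcommand{\leA}{\le_A}
\newcommand{\leE}{\le_E}
\newcommand{\leU}{\le_U}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\xc}{xc}

\title[NP-hard 0/1-polytopes without a common hard part]
{NP-hard families of 0/1-polytopes\\ need not share a hard face or projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boolean quadratic polytopes are projections of faces of the polytopes of many
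NP-hard problems, and this has been expected to be a general rule.
We show that the rule fails, and that no family of superpolynomial extension
complexity can replace them in it.
We construct infinitely many families of 0/1-polytopes with NP-hard linear
optimization and polynomial rectangle covering number.
A face of such a polytope can project onto a Boolean quadratic polytope only if
the latter has logarithmic order.
The common part of any two of these families is determined exactly, under
polynomial reductions by faces, projections and convex hulls of unions.
It consists of the convex hulls of polynomially many zonotopes with
polynomially many generators.
The construction is randomized, and the vertices are recognized by
polynomial-size circuits that depend on a random key.
We show also that the rule does hold, even with faces alone, for every finite
constraint language whose optimization problem with weights $0,\pm1$ is not
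polynomially solvable.
\end{abstract}

\maketitle

\section{Introduction}

In 1989, Padberg~\cite{Padberg} studied the \emph{Boolean quadratic polytope}
\[
 \BQP_k=\conv\big\{x\in\{0,1\}^{k(k+1)/2} \mid x_{ij}=x_{ii}x_{jj},\ 1\le i<j\le k\big\}.
\]
It later became the standard source of lower bounds in polyhedral combinatorics.
Fiorini, Massar, Pokutta, Tiwary and de Wolf~\cite{FMPTW} proved that its
extension complexity is exponential.
They passed such bounds to other NP-hard problems by finding $\BQP_k$ inside
their polytopes.

Maksimenko~\cite{Special} examined this method systematically, and we use his notation.
We write $p\leA q$ if the polytope $p$ is affinely equivalent to a face of $q$,
and $p\leE q$ if $p$ is an affine image (a \emph{projection}) of a face of $q$.
Here $q$ counts as its own face.
For families, $\cP\propto_A\cQ$ means that every $p\in\cP$ satisfies $p\leA q$
for some $q\in\cQ$ whose dimension is polynomial in $\dim p$.
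The relation $\propto_E$ is defined likewise.

The paper~\cite{Special} finds Boolean quadratic polytopes among the faces of
stable set, set partition, 3-assignment, quadratic assignment and several other polytopes.
Conversely, the polytopes of every problem with polynomially recognizable
solutions are projections of faces of Boolean quadratic polytopes
(see~\cite{Special}, and~\cite{FKM} for another universal family).
Maksimenko expected every known NP-hard problem to be universal in this sense,
and he inferred that $\propto_E$ cannot tell NP-hard families apart.
For the finer relation $\propto_A$ he asked for the purest NP-hard family,
and described a descending chain of candidates, the Boolean $p$-power polytopes.
Behind both points lies one question.
Is there a hard family of polytopes that all NP-hard problems have in common?

For polytopes with large integer coordinates there is a simple obstruction.
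In~\cite{Lattice} the vertices of $\BQP_k$ are moved slightly along the moment curve.
The result is a simplicial polytope with NP-hard optimization and polynomial
rectangle covering number.
This is the closest earlier result that we know.
It does not reach the 0/1-polytopes considered in~\cite{Special}.
Indeed, two opposite faces of the cube contain all the vertices of a 0/1-polytope,
so a simplicial 0/1-polytope in $\R^d$ has at most $2d$ vertices.
Large faces cannot be removed, and one has to control what they contain.

In this paper we answer the question in the negative for 0/1-polytopes
(Theorem~\ref{ThMain}).
We construct families $\cP^0,\cP^1,\dots$, each with NP-hard optimization for
weights $0,\pm1$ and with vertices recognized by polynomial-size circuits.
Their rectangle covering numbers are polynomial, so $\BQP\not\propto_E\cP^i$.
They are pairwise incomparable under $\propto_E$.
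Every family that reduces to two of them has polynomial extension complexity.
If one of the two reductions is affine, then it even has polynomially many vertices.
When convex hulls of unions are admitted in the reductions, the common part
can be described exactly.
It is what can be built from cubes, and cubes occur in every family with
exponentially many vertices.

Two limitations should be stated.
First, each polytope depends on a random key of polynomial length.
Given the key, vertices are recognized in polynomial time.
Almost every key works, but we cannot find or verify one in deterministic
polynomial time.
Second, the families are made for this purpose.
They refute the general principle, and do not show that any classical problem violates it.
In fact we prove the principle, with $\propto_A$, for every problem given by a
finite constraint language whose optimization with weights $0,\pm1$ is not
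polynomial (Theorem~\ref{ThCSP}).

Our polytopes are obtained by repeating each coordinate many times and adding noise.
The comparison of a random 0/1-polytope with the measures of halfspaces goes back
to Dyer, F\"uredi and McDiarmid~\cite{DFM}, and our use of it is an
$\varepsilon$-net argument in the sense of~\cite{HW}.
The additional observation is that flipping one coordinate changes the measure
of a point by a bounded factor.
This gives exact information on faces and on their projections.

Section~\ref{SecRed} introduces the reduction with unions and the part that
cannot be avoided.
Section~\ref{SecPert} defines the perturbed polytopes.
Their faces are described in Section~\ref{SecFaces}, and their common
projections in Section~\ref{SecCommon}.
The main theorem is deduced in Section~\ref{SecMain}.
Section~\ref{SecCSP} deals with constraint satisfaction polytopes.

\section{Reducibility and convex hulls of zonotopes}
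\label{SecRed}

A characteristic is called \emph{polynomial} on a family if it is bounded by a
polynomial in the dimension of the polytope.
The \emph{extension complexity} $\xc(p)$ is the least number of facets of a
polytope that projects onto $p$.

A \emph{rectangle} of $p$ consists of a set of facets and a set of vertices,
none of these vertices lying on any of these facets.
The \emph{rectangle covering number} $\rc(p)$ is the least number of rectangles
that cover all nonincident facet--vertex pairs.
It is known that
\begin{equation}
\label{EqRc}
 p\leE q \ \Rightarrow\ \rc(p)\le\rc(q), \qquad\qquad \rc(\BQP_k)\ge 1.5^k;
\end{equation}
see \cite[Remark 2.15]{FKPT} and~\cite{KW}, respectively.

\begin{definition}
We write $p\leU q$ if
\[
 p=\conv\big(\pi_1(F_1)\cup\dots\cup\pi_m(F_m)\big), \qquad m\le\dim q,
\]
for some nonempty faces $F_j$ of $q$ and affine maps $\pi_j$.
The relation $\propto_U$ is obtained from $\leU$ as $\propto_A$ is from $\leA$.
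\end{definition}

For $\dim q\ge1$ we have $p\leA q\Rightarrow p\leE q\Rightarrow p\leU q$.
So a negative result about $\propto_U$ applies to all three relations.

\begin{definition}
A \emph{zonotope with $s$ generators} is an affine image of $[0,1]^s$.
By $\zeta(p)$ we denote the least $s\ge1$ such that $p$ is the convex hull of
$s$ zonotopes with $s$ generators each.
Repetitions and degenerate zonotopes, including points, are allowed.
\end{definition}

\begin{property}
\label{PropZeta}
We have $\xc(p)\le2\zeta(p)^2$, and every clique in the graph of $p$ has at most
$2\zeta(p)$ vertices.
\end{property}

\begin{proof}
The first bound follows from Balas' formulation for the convex hull of a
union~\cite{Balas}.
For the second, note that every vertex of $p$ lies in one of the zonotopes.
If a zonotope $Z\subseteq p$ contains both ends of an edge of $p$, then this
edge is an edge of $Z$.
The graph of a zonotope is bipartite, so $Z$ contains at most two vertices of a clique.
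\end{proof}

Call a family of 0/1-polytopes \emph{large} if there is a constant $a$ such that,
for each $s\ge2$, some member lies in $\R^d$ with $d\le s^a$ and has at least
$2^s$ vertices.
The family $\BQP$ is an example.

\begin{theorem}
\label{ThCubes}
If $\zeta$ is polynomial on $\cR$, then $\cR\propto_U\cQ$ for every large
family $\cQ$ of 0/1-polytopes.
\end{theorem}

\begin{proof}
Let $\zeta(p)\le s$, where we may take $s$ above any fixed constant.
Choose $q\in\cQ$ in $\R^d$, $d\le s^{2a}$, with at least $2^{s^2}>(d+1)^s$ vertices.
By the Sauer--Shelah lemma~\cite{Sauer}, the projection of $q$ to some $s$
coordinates is $[0,1]^s$.
Hence $\dim q\ge s$, and each of the $s$ zonotopes is an affine image of $q$.
\end{proof}

\section{Perturbed polytopes}
\label{SecPert}

Let $X\subseteq\{0,1\}^n$ have at least two points.
Throughout, $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant.
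Put
\[
 M=n^6,\qquad d=nM,\qquad t=2d^8,\qquad
 \beta=2^{-b}\in\Big(\frac1{32n},\frac1{16n}\Big],
\]
with $b$ an integer.
The coordinates of $\R^d$ are indexed by pairs $(i,j)\in[n]\times[M]$.

A \emph{key} is a polynomial $h$ of degree less than $t$ over the field with
$2^{d(b+1)}$ elements.
We choose it uniformly at random.
Regard $x\in X$ as a field element by padding it with zeros.
Cut $h(x)$ into $d$ blocks of $b+1$ bits, and read them as integers $h_{ij}(x)$.
Define $y(x)\in\{0,1\}^d$ by
\[
 y(x)_{ij}=
 \begin{cases}
  x_i, &\text{if } h_{ij}(x)\le 2^b,\\
  1-x_i, &\text{otherwise.}
 \end{cases}
\]
The values of $h$ at any $t$ distinct points are independent and uniform.
So the vectors $y(x)$ are $t$-wise independent.
The coordinates of one vector are independent, and $y(x)_{ij}=x_i$ with
probability $(1+\beta)/2$.

\begin{definition}
The \emph{perturbed polytope} of $X$ is $P=\conv Y$, where $Y=\{y(x)\mid x\in X\}$.
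\end{definition}

Consider the affine map $\psi\colon\R^d\to\R^n$,
\[
 \psi(z)_i=\frac12+\frac1\beta\Big(\frac1M\sum_{j=1}^M z_{ij}-\frac12\Big).
\]

\begin{theorem}
\label{ThBasic}
With probability at least $1-2^{-n-1}$, the graph of $P$ is complete and
\begin{equation}
\label{EqDecode}
 |\psi(y(x))_i-x_i|\le\frac1{4n}\qquad\text{for all } x\in X,\ i\in[n].
\end{equation}
\end{theorem}

\begin{proof}
The expectation of $\psi(y(x))_i$ is $x_i$.
By Hoeffding's inequality, \eqref{EqDecode} fails for a given pair $(x,i)$ with
probability at most
\[
 2\exp\big(-2M(\beta/4n)^2\big)\le2\exp(-n^2/8192).
\]
There are at most $n2^n$ pairs.

Let $x,x',x''\in X$ be distinct.
In a given coordinate, $y(x)$ and $y(x')$ agree with each other and differ from
$y(x'')$ with probability at least $2/27$.
Hence, except with probability $2^{3n}(25/27)^d$, every ordered triple has such a coordinate.
Then the smallest face of the cube containing $y(x)$ and $y(x')$ contains no
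other point of $Y$, and the two points span an edge of $P$.
For $n\ge n_0$ the failure probabilities sum to at most $2^{-n-1}$.
\end{proof}

Suppose that~\eqref{EqDecode} holds.
Then $x$ is recovered from $y(x)$ by rounding $\psi(y(x))$, and in particular
$y$ is injective.
To test whether $z\in Y$, we round $\psi(z)$ to a point $x$ and check that
$x\in X$ and $y(x)=z$.
Apart from the test $x\in X$, this takes polynomial time when the key is given.

Optimization is preserved as well.
For $c\in\{0,\pm1\}^n$ we have
\begin{equation}
\label{EqOpt}
 \Big|\max_{z\in P}c^T\psi(z)-\max_{x\in X}c^Tx\Big|\le\frac14 .
\end{equation}
Here $c^T\psi(z)$ is an increasing affine function of $\sum_{i,j}c_iz_{ij}$.
So the maximum of this sum over $P$ determines the integer $\max_{x\in X}c^Tx$.

For $A\subseteq\{0,1\}^d$ put
\[
 \mu(A)=\sum_{x\in X}\Pr[y(x)\in A],\qquad N(A)=|\{x\in X\mid y(x)\in A\}|.
\]
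The measure $\mu$ does not depend on the key.
Call $A$ \emph{fair} if $|N(A)-\mu(A)|<\mu(A)/2+4t$.
For a fair set,
\begin{equation}
\label{EqFair}
 Y\cap A=\emptyset\ \Rightarrow\ \mu(A)<8t,
 \qquad\qquad |Y\cap A|<\tfrac32\mu(A)+4t .
\end{equation}

\begin{property}
\label{PropFair}
Let $\cA$ be a collection of at most $2^{d^8}$ subsets of $\{0,1\}^d$, fixed
before the key is chosen.
With probability at least $1-2^{-n-1}$, all sets of $\cA$ are fair.
\end{property}

\begin{proof}
Bellare and Rompel~\cite[Lemma 2.3]{BR} proved the following.
If $t\ge4$ is even and $N$ is a sum of $t$-wise independent variables with
values in $[0,1]$ and total mean $\mu$, then
\[
 \Pr[\,|N-\mu|\ge\lambda\,]\le8\big((t\mu+t^2)/\lambda^2\big)^{t/2}.
\]
For $\lambda=\mu/2+4t$ we have $\lambda^2\ge4(t\mu+t^2)$.
So a given set is unfair with probability at most $8\cdot2^{-t}$, and the union
bound applies.
\end{proof}

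Two points of $\{0,1\}^d$ are \emph{neighbors} if they differ in exactly one coordinate.

\begin{property}
\label{PropFlip}
If every point of $B$ has a neighbor in $A$, then $\mu(B)\le2d\,\mu(A)$.
\end{property}

\begin{proof}
The measures of two neighbors differ by a factor of at most
$(1+\beta)/(1-\beta)\le2$, and every point has $d$ neighbors.
\end{proof}

We count test sets by Warren's bound, in the form that allows zero
signs~\cite{Warren, PR}.
Any $m$ real polynomials of degree at most $k$ in $\ell$ variables take at most
\begin{equation}
\label{EqWarren}
 (8ekm)^\ell
\end{equation}
sign patterns in $\{-,0,+\}^m$.

\section{Faces of perturbed polytopes}
\label{SecFaces}

A \emph{subcube} is the vertex set of a nonempty face of $[0,1]^d$.
A face of $P$ is a \emph{coordinate face} if it equals $\conv(Y\cap Q)$ for a subcube $Q$.

Let $\cA_1$ consist of the subsets of $\{0,1\}^d$ of the forms
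$\{z\mid c^Tz>\gamma\}$ and $\{z\mid c^Tz=\gamma\}$, with real $c$ and $\gamma$.
By~\eqref{EqWarren}, $|\cA_1|\le2^{O(d^2)}$.

\begin{theorem}
\label{ThFaces}
Suppose that all sets of $\cA_1$ are fair.
Then every face of $P$ is a coordinate face or has at most $28dt$ vertices.
\end{theorem}

\begin{proof}
Let a nonempty face be defined by the valid inequality $c^Tz\le\gamma$.
If $\gamma$ is the maximum of $c^Tz$ over the cube, then it is a coordinate face.

Otherwise consider the subsets $A=\{z\mid c^Tz>\gamma\}$ and
$B=\{z\mid c^Tz=\gamma\}$ of $\{0,1\}^d$.
A point of $B$ does not maximize $c^Tz$ over the cube, so it has a neighbor in $A$.
Since $A$ misses $Y$, we have $\mu(A)<8t$.
Property~\ref{PropFlip} gives $\mu(B)\le16dt$.
By~\eqref{EqFair}, $|Y\cap B|<24dt+4t\le28dt$.
\end{proof}

\begin{theorem}
\label{ThRc}
Suppose that all sets of $\cA_1$ are fair.
Then $\rc(P)=O(d^{11})$.
Consequently, $\BQP_k\leE P$ is possible only for $k=O(\log d)$.
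\end{theorem}

\begin{proof}
For each coordinate and each $\epsilon\in\{0,1\}$, take the facets on which this
coordinate is identically $\epsilon$ and the vertices at which it is $1-\epsilon$.
These $2d$ rectangles cover all pairs whose facet is a coordinate face.

The remaining facets have at most $s=28dt$ vertices.
We cover them by random rectangles, as in~\cite[Section 3.2]{FKPT}.
Put each vertex into a set $J$ independently with probability $1/(s+1)$, and pair
$J$ with the facets disjoint from it.
A given nonincident pair is covered with probability at least $1/(e(s+1))$.
A facet is determined by at most $d$ of its vertices, so there are at most
$2^{n(d+1)}$ pairs.
Therefore $O(snd)=O(d^{11})$ rectangles suffice.
The last assertion follows from~\eqref{EqRc}.
\end{proof}

\begin{remark}
Additional linear constraints and additional copies of $P$ do not help.
Suppose that $\BQP_k=\pi(K\cap L)$, where $K=P^m\times[0,1]^m$, the map $\pi$ is
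affine, and $L$ is an affine subspace.
The preimage of a facet of $\BQP_k$ in $K\cap L$ has the form $G\cap L$ for a
face $G$ of $K$.
For each vertex of $\BQP_k$, choose a preimage in $K\cap L$ and let $H$ be the
smallest face of $K$ containing it.
The vertex lies on the facet exactly when $H\subseteq G$.
Nonincidences between arbitrary faces of $K$ can be covered by $\rc(K)$
rectangles~\cite[Lemma 2.10]{FKPT}.
Hence $1.5^k\le\rc(K)\le m\rc(P)+2m$.
Under the hypothesis of Theorem~\ref{ThRc} this gives $k=O(\log(md))$.
\end{remark}

\section{Common projections of perturbed polytopes}
\label{SecCommon}

We now compare $P$ with polytopes that do not depend on its key.
Fix a collection $\cQ$ of at most $2^d$ 0/1-polytopes in $\R^d$.
Polytopes from smaller spaces are padded with zeros.

\begin{theorem}
\label{ThCommon}
There is a collection $\cA_2$ of $2^{O(d^7)}$ subsets of $\{0,1\}^d$, depending
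only on $\cQ$, with the following property.
Suppose that all sets of $\cA_1\cup\cA_2$ are fair.
If $R\leU P$ and $R\leU P'$ for some $P'\in\cQ$, then $\zeta(R)=O(d^{11})$.
\end{theorem}

\begin{proof}
\emph{The test sets.}
Consider all choices of the following data:
\begin{itemize}
\item a polytope $P'\in\cQ$ and faces $F'_1,\dots,F'_d$ of it;
\item sets $Q_1,\dots,Q_d$, each empty or a subcube, and a set $H\subseteq[d]$;
\item a number $k\in[2d^2]$ and affine maps $\pi_j,\pi'_j\colon\R^d\to\R^k$,
 $j\in[d]$, such that $R=\conv\bigcup_j\pi'_j(F'_j)$ has dimension $k$.
\end{itemize}
Let $V$ be the set of vertices of $R$ that do not belong to
$\bigcup_{j\in H}\pi_j(Q_j)$.
The collection $\cA_2$ consists of all the sets
\[
 O_j=\{z\in Q_j\mid\pi_j(z)\notin R\},\qquad
 S_j=\{z\in Q_j\mid\pi_j(z)\in V\}.
\]

Let us count them.
A face of $P'$ is determined by at most $d+1$ vertices, so there are
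$2^{O(d^3)}$ choices for the data other than the maps.
Consider the $2d\cdot2^d$ labelled points $\pi_j(z)$ and $\pi'_j(z)$, where
$j\in[d]$ and $z\in\{0,1\}^d$.
They span $\R^k$ affinely.
The orientations of their $(k+1)$-tuples determine their oriented
matroid~\cite[Section 3.5]{OM}.
In particular, they determine which points coincide and which lie in the convex
hull of which others.
Thus they determine all $O_j$ and $S_j$.
These orientations are the signs of $2^{O(d^3)}$ determinants, of degree at most
$k$ in the $O(d^4)$ coefficients of the maps.
By~\eqref{EqWarren}, $|\cA_2|\le2^{O(d^7)}$.

\emph{The pieces of $R$.}
Now let $R\leU P$ and $R\leU P'$, with $R$ not a point.
Repeating pieces if necessary, write
\[
 R=\conv\bigcup_{j=1}^d\pi_j(F_j)=\conv\bigcup_{j=1}^d\pi'_j(F'_j),
\]
where the $F_j$ are faces of $P$ and the $F'_j$ are faces of $P'$.
We have $k=\dim R<d(d+1)\le2d^2$.
Composing all maps with an affine retraction onto the affine hull of $R$, we may
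assume that they take values in $\R^k$.

If $F_j$ is a coordinate face, choose a subcube $Q_j$ with $F_j=\conv(Y\cap Q_j)$.
Otherwise put $Q_j=\emptyset$.
The set $O_j$ misses $Y$, so
\begin{equation}
\label{EqOut}
 \mu(O_j)<8t .
\end{equation}

Suppose that $Q_j\ne\emptyset$.
Let $T_j$ be the set of free coordinates of $Q_j$ whose flipping changes $\pi_j$.
Split $Q_j$ into \emph{cells} according to the values of the coordinates in $T_j$.
The map $\pi_j$ is constant on each cell, so $O_j$ is a union of cells.
Call $j$ \emph{heavy} if some cell has measure greater than $1/(3d)$, and
\emph{light} otherwise.
Let $H$ be the set of heavy indices, and define $V$ and $S_j$ with this $H$.

\emph{Heavy indices.}
Let $j\in H$.
If $|T_j|\ge2n$, then every cell has measure at most
\[
 2^n\Big(\frac{1+\beta}2\Big)^{2n}\le0.6^n<\frac1{3d},
\]
which is a contradiction.
So $|T_j|<2n$, and the measures of any two cells differ by a factor of at most
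\[
 \Big(\frac{1+\beta}{1-\beta}\Big)^{2n}\le e^{6n\beta}<2 .
\]
Thus every cell has measure greater than $1/(6d)$.
By~\eqref{EqOut}, $O_j$ consists of fewer than $48dt$ cells.

Deleting $r\ge1$ points from $\{0,1\}^{T_j}$ leaves a union of at most $r|T_j|$
subcubes (compare~\cite{AADK}).
To see this, group the remaining points by their shortest prefix that is not a
prefix of a deleted point.
Consequently $\conv\pi_j(Q_j\setminus O_j)$ is the convex hull of at most
$48d^2t$ zonotopes with at most $d$ generators.
It is contained in $R$ by the definition of $O_j$.

\emph{Light indices.}
Let $j$ be light.
By Property~\ref{PropFlip} and~\eqref{EqOut}, the points of $S_j$ with a neighbor
in $O_j$ have total measure at most $16dt$.

Let $z$ be any other point of $S_j$.
All its neighbors in $Q_j$ are mapped into $R$.
Choose a linear function $\ell$ whose only maximizer on $R$ is the vertex $\pi_j(z)$.
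Flipping any one coordinate of $z$ in $T_j$ moves the image to another point of
$R$, and so strictly decreases $\ell\circ\pi_j$.
Since $\ell\circ\pi_j$ is affine, flipping any nonempty subset of $T_j$
decreases it too.
Hence the preimage of $\pi_j(z)$ in $Q_j$ is a single cell.

It follows that these other points of $S_j$ lie in at most $|V|$ cells.
Therefore $\mu(S_j)\le|V|/(3d)+16dt$, and~\eqref{EqFair} gives
\begin{equation}
\label{EqLight}
 |Y\cap S_j|\le\frac{|V|}{2d}+28dt .
\end{equation}

\emph{Conclusion.}
Every point of $V$ is a vertex of $R$, so it is the image under $\pi_j$ of a
vertex of $F_j$ for some $j$.
By the definition of $V$, this $j$ is not heavy.
A light index accounts for at most $|Y\cap S_j|$ points of $V$.
An index with $Q_j=\emptyset$ accounts for at most $28dt$ points, by
Theorem~\ref{ThFaces}.
Summing over the $d$ indices and using~\eqref{EqLight}, we get
\[
 |V|\le\frac{|V|}2+28d^2t,\qquad\text{that is,}\qquad |V|\le56d^2t .
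\]
Every vertex of $R$ outside $V$ lies in $\pi_j(Q_j\setminus O_j)$ for some $j\in H$.
So $R$ is the convex hull of $V$ and of at most $48d^3t$ zonotopes with at most
$d$ generators.
Thus $\zeta(R)=O(d^3t)=O(d^{11})$.
\end{proof}

\section{Perturbed Boolean quadratic polytopes}
\label{SecMain}

We apply the construction to the Boolean quadratic polytopes themselves.

\begin{theorem}
\label{ThMain}
There are large families $\cP^0,\cP^1,\cP^2,\dots$ of 0/1-polytopes with the
following properties.
\begin{enumerate}
\item The vertices of the members of $\cP^i$ are recognized by polynomial-size circuits.
 Maximizing a linear function with coefficients $0,\pm1$ over them is NP-hard.
\item The rectangle covering number is polynomial on $\cP^i$.
 If $\BQP_k\leE p$ for $p\in\cP^i$, then $k=O(\log\dim p)$.
\item Let $i\ne j$, and let $\cR$ be any family of polytopes.
 Then $\cR\propto_U\cP^i$ and $\cR\propto_U\cP^j$ hold together if and only if
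 $\zeta$ is polynomial on $\cR$.
 In this case the extension complexity is polynomial on $\cR$.
\item If $i\ne j$, $\cR\propto_A\cP^i$ and $\cR\propto_U\cP^j$, then the number
 of vertices is polynomial on $\cR$.
 In particular, $\cP^i\not\propto_E\cP^j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k(n)$ be the largest $k$ with $k(k+1)/2\le n$.
Let $X_n\subseteq\{0,1\}^n$ be the vertex set of $\BQP_{k(n)}$, padded with zeros.
We choose perturbed polytopes $P_n$ of $X_n$ successively for $n=n_0,n_0+1,\dots$,
taking $\cQ=\{P_m\mid n_0\le m<n\}$ at step $n$.

By Theorem~\ref{ThBasic} and Property~\ref{PropFair}, a random key has both of
the following properties with probability at least $1-2^{-n}$:
the conclusions of Theorem~\ref{ThBasic} hold, and all sets of $\cA_1\cup\cA_2$ are fair.
Fix such a key and put
\[
 \cP^i=\{P_n\mid n\ge n_0,\ n\equiv2^i \ (\mathrm{mod}\ 2^{i+1})\}.
\]
The index sets are disjoint arithmetic progressions.
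The polytope $P_n$ has $2^{k(n)}$ vertices, so
\begin{equation}
\label{EqDim}
 k(n)\le\dim P_n\le n^7 .
\end{equation}
Thus each $\cP^i$ is large, and $n$ and $\dim P_n$ are polynomially related.

(1) The vertex test was described after Theorem~\ref{ThBasic}, and the key is
built into the circuit.
Given a graph $([k],E)$, choose an index $n=O(k^2)$ of $\cP^i$ with $k(n)\ge k$.
The stability number of the graph equals
\[
 \max_{x\in X_n}\Big(\sum_{v\in[k]}x_{vv}-\sum_{uv\in E}x_{uv}\Big).
\]
By~\eqref{EqOpt}, it is determined by one maximization over $P_n$ with
coefficients $0,\pm1$.
This reduction is deterministic and does not read the key.

(2) This is Theorem~\ref{ThRc} together with~\eqref{EqDim}.

(3) Suppose that both reductions hold, and let $R\in\cR$.
Then $R\leU P_m$ and $R\leU P_n$ for some $m<n$, with $n$ polynomial in $\dim R$.
Theorem~\ref{ThCommon}, applied to $P_n$, shows that $\zeta(R)$ is polynomial in $\dim R$.
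The converse is Theorem~\ref{ThCubes}.
The bound on the extension complexity follows from Property~\ref{PropZeta}.

(4) Every face of $P_n$ has a complete graph, and hence so does every $R\in\cR$.
By (3) and Property~\ref{PropZeta}, $R$ has polynomially many vertices.
If $\cP^i\propto_E\cP^j$, this would apply to $\cR=\cP^i$, whose members have
$2^{k(n)}$ vertices.
That contradicts~\eqref{EqDim}.
\end{proof}

\section{Constraint satisfaction polytopes}
\label{SecCSP}

The rule that defines $Y$ involves all coordinates at once.
We now show that a fixed finite set of local constraints cannot give such an example.

Let $\Gamma$ be a finite set of relations on a finite domain $D$.
An \emph{instance} consists of variables and constraints, each of which applies a
relation of $\Gamma$ to a tuple of variables.
A solution is encoded by the 0/1-vector that has a coordinate for each pair
(variable, value).
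The convex hull of these vectors is a \emph{$\Gamma$-polytope}.
Up to affine equivalence, the stable set, double covering and 3-satisfiability
polytopes of~\cite{Special} have this form.

A \emph{gadget} is an instance with two distinguished variables $u,v$ and a cost
in $\mathbb{Q}\cup\{\infty\}$ for each pair (variable, value).
Its \emph{value} $f(u,v)$ is the least total cost of a solution with given $u$ and $v$.
If finite costs are attained, the solutions of minimum cost form a face of the
$\Gamma$-polytope.

A gadget is a \emph{soft self-loop} if there are two elements of $D$, which we
name $0$ and $1$, such that $f(0,0)$, $f(0,1)$ and $f(1,0)$ are finite and
\[
 \delta(f)=f(0,0)+f(1,1)-f(0,1)-f(1,0)>0 .
\]
A \emph{conservative majority polymorphism} is a map $D^3\to D$ that preserves
the relations of $\Gamma$, always returns one of its arguments, and returns the
repeated argument when there is one.

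We use a theorem of Kolmogorov and \v{Z}ivn\'y~\cite{KZ}.
If $\Gamma$ has a conservative majority polymorphism and no soft self-loop, then
minimum-cost solutions can be found in polynomial time for costs from any fixed
finite set.

\begin{theorem}
\label{ThCSP}
For every finite $\Gamma$, at least one of the following holds.
\begin{enumerate}
\item Linear functions with coefficients $0,\pm1$ can be maximized over
 $\Gamma$-polytopes in time polynomial in the size of the instance.
\item For every $k\ge2$, $\BQP_k$ is affinely equivalent to a face of the
 $\Gamma$-polytope of an instance with $O(k^2)$ variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Infinite costs let us restrict a variable to two values, named $0$ and $1$.
Call a gadget on two such variables a \emph{link} if its value is $Kuv$, where
$K\in\{1,\infty\}$ and $\infty\cdot0=0$.
A soft self-loop becomes a link after we adjust the costs of $u,v$ and rescale.

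Join links into chains $u-w-v$ and $u-w-w'-v$, and add the cost $-1$ for each of
$w=1$ and $w'=1$.
The values of the two chains are
\begin{equation}
\label{EqChains}
 g(u,v)=-(1-u)(1-v),\qquad g'(u,v)=uv-1 .
\end{equation}

Suppose first that $\Gamma$ has no conservative majority polymorphism.
We produce a soft self-loop, starting with the argument of Baker and Pixley~\cite{BP}.
Take the instance with variable set $D^3$ whose solutions are the maps
$D^3\to D$ preserving $\Gamma$, and restrict each variable to its own entries.
Prescribe the majority value on every triple with a repeated entry.
This partial assignment does not extend to a solution.
Any two of its prescriptions do extend, since one of the three projections
satisfies both.
So a minimal nonextendable part of it has at least three variables.

Fix all but three of them at their prescribed values.
Name the prescribed values of the remaining three $0$.
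By minimality, we can give each a second value $1$ so that $100$, $010$ and $001$
extend to solutions, while $000$ does not.
Restrict the three variables to these values, and charge $1$ for each value $1$.
For any two of them, the resulting gadget has $f(0,0)=f(0,1)=f(1,0)=1$ and
$f(1,1)\ge2$, so it gives a link.
Chain the links from the first variable to the second, from the second to the
third, and from the third to a copy of the first.
By~\eqref{EqChains} the value is $g'$, which is a soft self-loop.

Thus, by the quoted theorem, either (1) holds or there is a soft self-loop.
In the second case we have both gadgets~\eqref{EqChains} on the same pair of
values, with $\delta(g)<0<\delta(g')$.
Perturb their finite costs slightly so that each has a unique optimal solution
for every $(u,v)\in\{0,1\}^2$.
The two strict inequalities persist.
Multiply the costs by positive numbers so that $\delta(g)+\delta(g')=0$, and join
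the two gadgets at $u$ and $v$.
The value of the joined gadget is an affine function of $(u,v)$, and we make it
zero by adjusting the costs of $u$ and $v$.

Take variables $x_1,\dots,x_k$ and put a copy of this gadget on every pair.
The face of minimum cost has exactly one vertex for each $x\in\{0,1\}^k$.
Each coordinate of that vertex is a function of at most two variables $x_i,x_j$,
and so is an affine function of $x_i$, $x_j$ and $x_ix_j$.
Conversely, each $x_i$ is a coordinate.
The cost incurred in the copy of $g$ on the pair $i,j$ is a linear function of
the coordinates.
On the face it equals $g(x_i,x_j)$, and $\delta(g)\ne0$, so $x_ix_j$ is an affine
function of the coordinates too.
The face is therefore affinely equivalent to $\BQP_k$.
\end{proof}

\section{Resume}

For problems given by a finite constraint language, Boolean quadratic polytopes
do play the role described in~\cite{Special}.
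They occur as faces unless optimization with weights $0,\pm1$ is polynomial.

For 0/1-polytopes whose vertices are recognized by polynomial-size circuits,
the picture is different.
\begin{enumerate}
\item NP-hardness does not force a superpolynomial rectangle covering number.
\item The relation $\propto_E$ has an infinite antichain of NP-hard families.
\item No family with superpolynomially many vertices is affinely reduced to all
 NP-hard families.
 This includes the Boolean $p$-power polytopes.
\item A family reduces under $\propto_U$ to all large NP-hard families if and
 only if $\zeta$ is polynomial on it.
\end{enumerate}

All these statements concern exact reductions.
By~\eqref{EqDecode}, our polytopes still have projections that are close to
Boolean quadratic polytopes, so the results say nothing against approximate reductions.
It also remains open whether such families can be constructed in deterministic
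polynomial time.

\end{document}
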